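# Exact convergence orders of adaptively relaxed CQ algorithms for split feasibility problems with normalized constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Wang added a parameter $\sigma_n$ to the denominator of the self-adaptive step size of the relaxed CQ algorithm. They asked how the resulting method compares in speed with its averaged version, which gives weight $\beta$ to the current iterate. We determine the exact worst-case order of the residual of the $n$th iterate for both methods. We treat consistent problems in Hilbert spaces whose constraint functions are 1-Lipschitz and are linearized with unit (or zero) subgradients. No error bound is assumed. For constant relaxation parameters and $\sigma_n=(n+1)^{-l}$, $0\le l<1/2$, the order is $n^{-\gamma}$, where
$$\gamma=\frac{1+\beta}{2}\min\Big\{\frac{1+2l}{3+\beta},\ \frac{1-2l}{1-\beta}\Big\}.$$
Thus averaging strictly improves the exponent. For $l\ge1/2$, and for $\sigma_n\equiv0$, the residual of a single problem can tend to zero arbitrarily slowly. We also give parameters, independent of the problem, for which the residual is $O(n^{-1/2}\log^2n)$. This is optimal up to the logarithmic factor.

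**MSC:** 47J25; 65K05; 90C25

**Keywords:** split feasibility problem; relaxed CQ algorithm; adaptive step size; last iterate; convergence rate

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] is a standard model for constrained linear inverse problems. Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $c$, $q$ be convex functions on $H_1$, $H_2$. The problem is to find $x$ such that
$$x\in C=\{c\le0\},\qquad Ax\in Q=\{q\le 0\}.\tag{1.1}$$
We write $\Gamma$ for the solution set and measure infeasibility by the residual
$$r(x)=\max\{c(x),\,q(Ax),\,0\}.$$

Byrne's CQ algorithm [2] requires the projections onto $C$ and $Q$ and a bound for $\|A\|$. Yang [3] removed the first requirement by using the half-spaces
$$C_n=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\},$$
where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. López *et al.* [4] removed the second with a step size of Polyak type [5]. With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, Zhou and Wang [6] then studied
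$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_{C_n}\big(x_n-\tau_n\nabla f_n(x_n)\big),\qquad \tau_n=\frac{\rho f_n(x_n)}{(\|\nabla f_n(x_n)\|+\sigma_n)^2}.\tag{1.2}$$
The cases $\beta_n=0$ and $\beta_n>0$ are their Algorithms 3.1 and 3.3, and $\sigma_n=0$ gives the step size of [4].

Zhou and Wang proved weak convergence and left two matters unsettled. They proposed comparing the convergence rates of the two algorithms. They also observed numerically that $\sigma_n$ affects the speed, and recommended making it as small as possible.

Linear rates for CQ methods are known under regularity assumptions [7]. Without such assumptions, the usual Fejér argument bounds only the smallest of the first $n$ residuals; see [8] for the tightness of such bounds for Polyak's step. For the last iterate and a single convex function, the exponent $1/4$ appears in the work of Zamani and Glineur [9]. An upper bound whose exponent depends on the step size was proved for smooth stochastic problems by Attia *et al.* [10]. These results do not cover (1.2), in which two constraints are treated by steps of different homogeneity.

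The purpose of this paper is to settle both matters, in the worst-case sense, for normalized constraints (condition (N) below). Let $\rho\in(0,4)$ and $\beta_n\equiv\beta\in[0,1)$. Suppose that, for some $\Lambda\ge1$,
$$1\ge\sigma_1\ge\sigma_2\ge\dots\ge0,\qquad \sigma_n\le\Lambda\sigma_{2n}.\tag{1.3}$$
We prove that the exact worst-case order of $r(x_n)$ is
$$\omega_n=\begin{cases}(\sigma_n/\sqrt n)^{(1+\beta)/(3+\beta)},& \sigma_n\ge n^{-(1+\beta)/4},\\[2pt] (\sigma_n\sqrt n)^{-(1+\beta)/(1-\beta)},& n^{-1/2}\le\sigma_n\le n^{-(1+\beta)/4},\\[2pt] 1,&\sigma_n\le n^{-1/2}.\end{cases}\tag{1.4}$$
More precisely, $r(x_n)=O(\omega_n)$ always holds. For every sequence $\varepsilon_n\to0$, there is a single problem with a run satisfying $r(x_n)\ge\varepsilon_n\omega_n$ infinitely often.

The parameter $\sigma_n$ was introduced to keep a denominator from vanishing, but (1.4) shows that it is also what gives the iterates a convergence rate. Its best order is $n^{-(1+\beta)/4}$. Letting $\beta_n$ tend slowly to $1$, we further obtain the order $n^{-1/2}\log^2n$.

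Three ideas come from earlier work. Comparing the last iterate with earlier iterates, and with convex combinations of them, is the method of [11, 12]. Proposition 2.2 is a relaxed variant of the extremal examples in [9, 12]. Turning a point through successive coordinate planes with little loss of length is the device of Baillon [13] and Hundal [14]. The new ingredients are a convex merit function that couples the two constraints, and a construction in which each constraint in turn amplifies the violation of the other.

Section 2 contains three geometric propositions. Section 3 proves the upper and lower bounds. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

Throughout, $\Gamma\ne\emptyset$ and $s_+=\max\{s,0\}$. A *run* is a sequence generated by (1.2), together with the chosen subgradients. We call it *normalized* if the following holds.

**(N)** The functions $c$, $q$ are convex and 1-Lipschitz, and $\|\xi_n\|,\|\eta_n\|\in\{0,1\}$ for all $n$.

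Every finite maximum of affine functions with unit normals admits such subgradients. So does the distance function of every nonempty closed convex set. Multiplying $c$ or $q$ by a positive constant does not change (1.2).

The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line. We write $X\asymp Y$ for $\kappa Y\le X\le KY$.

The first proposition says that a sequence which moves towards sublevel sets can climb to higher levels only by coming close to them.

**Proposition 2.1** *Let $\Psi_{n_0}\ge\dots\ge\Psi_N$ be continuous convex functions on a Hilbert space, and let $x_{n_0},\dots,x_N$ be points with $\operatorname{dist}(x_{n_0},\{\Psi_{n_0}\le0\})\le R$. Put $v_n=\Psi_n(x_n)$, and assume $0<u_0:=\min_nv_n\le u$. Let $\varphi$ be a $C^1$ function such that $\varphi(s)$ and $s-\varphi(s)$ are positive and nondecreasing on $[u_0,u]$. Suppose that for $n_0\le n<N$ and all $z$:*

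(a) *if $v_n\ge u$ and $\Psi_n(z)\le\varphi(u)$, then $\|x_{n+1}-z\|\le\|x_n-z\|$;*

(b) *if $v_n<u$, then $\|x_{n+1}-z\|^2\le\|x_n-z\|^2+6u[\Psi_n(z)-\varphi(v_n)]_+$.*

*Then*
$$\operatorname{dist}(x_N,\{\Psi_N\le u\})\le3u+R\,\Omega(u),\qquad \Omega(v)=\exp\Big(-\int_{u_0}^v\frac{\varphi'(s)\,ds}{s-\varphi(s)}\Big).$$

*Proof* Put $m_n=\min\{u,v_n,\dots,v_N\}$ and $D_n=\operatorname{dist}(x_n,\{\Psi_n\le\varphi(m_n)\})$. We show by induction that
$$D_n^2\le R^2\Omega(m_n)^2+6u^2.\tag{2.1}$$
This holds for $n=n_0$. Let $z$ be the point at which $D_n$ is attained. If $m_{n+1}=m_n$, then (a) or (b) gives $D_{n+1}\le D_n$.

Otherwise $v_n=m_n<m_{n+1}\le u$. Set
$$\alpha=\min\Big\{1,\frac{\varphi(m_{n+1})-\varphi(v_n)}{v_n-\varphi(v_n)}\Big\},\qquad z'=(1-\alpha)z+\alpha x_n.$$
By convexity, $\Psi_n(z')\le\varphi(v_n)+\alpha(v_n-\varphi(v_n))\le\varphi(m_{n+1})$. Applying (b) to $z'$ gives
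$$D_{n+1}^2\le(1-\alpha)^2D_n^2+6\alpha u^2.$$
We have $1-\alpha\le\Omega(m_{n+1})/\Omega(m_n)$. This is clear if $\alpha=1$. If $\alpha<1$, it follows from $1-\alpha\le e^{-\alpha}$ and the monotonicity of $s-\varphi(s)$. Since $(1-\alpha)^2+\alpha\le1$, (2.1) follows for $n+1$.

If $v_N\le u$, the conclusion is trivial. Otherwise $m_N=u$, and it follows from (2.1). $\square$

The next proposition provides a run for one constraint along which the violation slowly increases.

**Proposition 2.2** *Let $\lambda\in(0,1]$ and $u>0$, and let $m\ge k\ge1$ be integers. Put $k_n=8k+m+1-n$, and define $a_1,\dots,a_{m+1}$ by $a_{m+1}=u$ and $a_{n+1}=(1+\frac{\lambda}{4k_n})a_n$. Then $\mathbb R^{m+1}$ contains unit vectors $\bar\xi_1,\dots,\bar\xi_m$, a vector $\zeta$ with $\|\zeta\|^2\le1/(32k)$, and points $y_1,\dots,y_{m+1}$ with $y_{n+1}=y_n-\lambda a_n\bar\xi_n$, such that:*

(i) *$\langle\zeta,y_n\rangle=a_n$ and $\langle\bar\xi_i,y_n\rangle\le a_n$ for all $i,n$, with equality if $i=n$;*

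(ii) *$\langle\bar\xi_i,y_{m+1}-T\zeta\rangle\le(1-5\lambda/8)u$ for $0\le T\le4\lambda ku$;*

(iii) *$a_n\asymp u(k/k_n)^{\lambda/4}$ and $\|y_1\|\asymp a_1\sqrt m\asymp u\sqrt m\,(k/m)^{\lambda/4}$, with absolute constants;*

(iv) *some vector has negative inner product with $\zeta$ and with every $\bar\xi_i$.*

*Proof* Let $b_0,\dots,b_m$ be an orthonormal basis. Put $\zeta_1=b_0/(2\sqrt{k_1})$ and $y_1=2a_1\sqrt{k_1}\,b_0$. With $P_n=\|\zeta_n\|^2$, define
$$\bar\xi_n=\zeta_n-\sqrt{1-P_n}\,b_n,\qquad \zeta_{n+1}=\zeta_n+\frac{P_n+1/(4k_n)}{\sqrt{1-P_n}}\,b_n,\qquad\zeta=\zeta_{m+1}.$$
We have $P_n\le1/(4k_n)$ by induction, because
$$P_{n+1}\le\frac1{4k_n}+\frac1{k_n(4k_n-1)}\le\frac1{4(k_n-1)}.$$
Both $\zeta_n$ and $y_n$ lie in the span of $b_0,\dots,b_{n-1}$. Hence
$$\langle\zeta_{n+1},y_{n+1}\rangle=\langle\zeta_n,y_n\rangle+\frac{\lambda a_n}{4k_n},$$
so $\langle\zeta_n,y_n\rangle=a_n$. It follows that $\langle\zeta,y_n\rangle=a_n$, and that $\langle\bar\xi_i,y_n\rangle=a_n$ for $i\ge n$.

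For $i<j$ we have $\langle\bar\xi_i,\bar\xi_j\rangle=\langle\bar\xi_i,\zeta\rangle=-1/(4k_i)$. Therefore, for $i<n$,
$$\langle\bar\xi_i,y_n\rangle=(1-\lambda)a_i+\frac{\lambda}{4k_i}\sum_{i<j<n}a_j\le\Big(1-\frac{3\lambda}4\Big)a_n.$$
This proves (i). It also proves (ii), since $T/(4k_i)\le\lambda u/8$. Summing $\log(a_{n+1}/a_n)=\lambda/(4k_n)+O(k_n^{-2})$ gives (iii). For (iv), take $-b_0$. $\square$

Finally, write $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$. For $0<\nu\le1$ define on $\mathbb R^2$
$$\Phi_\nu(v)=\max_{0\le\chi\le\pi/2}\ \exp(-\chi/\nu)\,\big\langle\nu\mathbf e(\chi)-\mathbf e'(\chi),\,v\big\rangle .$$

**Proposition 2.3** *The function $\Phi_\nu$ is convex and 2-Lipschitz, and $\Phi_\nu(s,0)<0$ for $s<0$. If $v=|v|\mathbf e(\alpha)$ with $|\alpha|\le\pi/2$, then the maximum is attained at $\chi=\alpha_+$, and $\Phi_\nu(v)\ge\nu|v|\exp(-\pi/(2\nu))$.*

*Proof* Convexity and the Lipschitz bound are clear. The sign of $\Phi_\nu(s,0)$ follows from $\nu\cos\chi+\sin\chi>0$. The expression being maximized has derivative $(\nu+1/\nu)|v|\exp(-\chi/\nu)\sin(\alpha-\chi)$, which identifies the maximizer. The maximum equals $\nu|v|\exp(-\alpha/\nu)$ if $\alpha\ge0$, and $|v|(\nu\cos\alpha+|\sin\alpha|)\ge\nu|v|$ if $\alpha<0$. $\square$

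## 3 Main results

**Algorithm 3.1** Choose $x_1\in H_1$, $\rho\in(0,4)$, $\beta_n\in[0,1)$ and $\sigma_n\in[0,1]$. Compute $x_{n+1}$ by (1.2), with $\tau_n=0$ whenever $f_n(x_n)=0$.

Since $\Gamma\neq\emptyset$, $f_n(x_n)>0$ implies $\nabla f_n(x_n)\ne0$. The algorithm is therefore well defined, and does not stop, even when $\sigma_n=0$.

### 3.1 Upper bounds

Consider a normalized run. Fix $L\ge\max\{1,\|A\|\}$ and a positive $R\ge\operatorname{dist}(x_1,\Gamma)$. Put
$$\theta=\rho/2,\quad\lambda_n=1-\beta_n,\quad h(x)=q(Ax)_+,\quad h_n=h(x_n),\quad c_n=c(x_n),\quad g_n=A^*\eta_n,\quad G_n=\|g_n\|.$$
The formula for the projection onto a half-space turns (1.2) into $x_{n+1}=x_n-\lambda_nw_n$, where
$$w_n=t_ng_n+\mu_n\xi_n,\qquad t_n=\frac{\theta h_n^3}{(h_nG_n+\sigma_n)^2},\qquad\mu_n=\big(c_n-t_n\langle\xi_n,g_n\rangle\big)_+ .\tag{3.1}$$
Here $t_n=0$ if $h_n=0$. The definition of $\mu_n$ gives
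$$\|w_n\|^2=t_n^2G_n^2+2\mu_nc_n-\mu_n^2.\tag{3.2}$$
By the subgradient inequalities, every $z\in H_1$ satisfies
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\lambda_n\big[S_n-t_nh(z)-\mu_nc(z)_+\big],\tag{3.3}$$
where $S_n=t_nh_n+\mu_nc_n-\frac12\lambda_n\|w_n\|^2$.

Put $E_n=t_nh_n+\mu_n^2$. Using (3.2), $\lambda_n\le1$, $t_nG_n^2\le\theta h_n$ and $c_n\le\mu_n+t_nG_n$, we obtain
$$S_n\ge(1-\theta/2)t_nh_n+\mu_n^2/2\ge\kappa E_n,\qquad (c_n)_+^2\le3E_n.\tag{3.4}$$
Thus the run is Fejér monotone with respect to $\Gamma$, and
$$\sum_n\lambda_nE_n\le KR^2,\qquad r(x_n)\le LR.\tag{3.5}$$

For $\sigma>0$ we use the merit function
$$\Psi(x;\sigma)=\Big(c(x)_+^2+\frac{\theta\,h(x)^4}{2\sigma^2}\Big)^{1/2}.$$
It is convex, being the Euclidean norm of a pair of nonnegative convex functions.

**Lemma 3.2** *There are $\kappa_1\in(0,1)$ and $K_1$, depending only on $\theta$ and $L$, with the following property. If $\sigma_n>0$, $\Psi=\Psi(\cdot\,;\sigma_n)$ and $v=\Psi(x_n)$, then:*

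(i) *$E_n\ge\kappa_1\min\{v,\sigma_n\}^2$;*

(ii) *if $\Psi(z)\le\kappa_1\min\{v,\sigma_n\}$, then $\|x_{n+1}-z\|\le\|x_n-z\|$;*

(iii) *if $v\le\kappa_1\sigma_n$, then for all $z$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+6v\Big[\Psi(z)-\Big(1-\frac{\lambda_n}2-K_1\sqrt{v/\sigma_n}\Big)v\Big]_+ .$$

*Proof* We drop the index $n$ from scalars, so that $h$ without an argument means $h_n$. Put $a=(c_n)_+$, $b=\sqrt{\theta/2}\,h^2/\sigma$ and $\epsilon=Lh/\sigma$. Then $v^2=a^2+b^2$, and
$$t\le\theta h^3/\sigma^2,\qquad th\ge2b^2/(1+\epsilon)^2.\tag{3.6}$$

(i) If $\epsilon\le1$, then (3.4) and (3.6) give $v^2\le5E$. If $\epsilon\ge1$, then $E\ge\theta h^2/(4L^2)\ge\theta\sigma^2/(4L^4)$.

(ii) By (3.6), $t^4\le\theta(th)^3/\sigma^2$. Hence
$$th(z)+\mu c(z)_+\le E^{3/4}\big(2\Psi(z)^2\big)^{1/4}+E^{1/2}\Psi(z).$$
By (3.4), this is at most $S$ when $\Psi(z)^2/E$ is small enough. The estimates in (i) ensure this once $\kappa_1$ is small.

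(iii) We have $\epsilon\le L(2/\theta)^{1/4}\sqrt{v/\sigma}$, which is at most $1$ for small $\kappa_1$. Also $|\mu-a|\le tG\le2\epsilon v$.

It follows that $\mu c_n\ge a^2-2\epsilon v^2$. For $c_n<0$ this uses $\mu|c_n|\le(tG)^2/4$. Moreover, (3.6) gives $th\ge2b^2-4\epsilon v^2$, and (3.2) gives $\|w_n\|^2\le a^2+4\epsilon^2v^2$. Therefore
$$S\ge b^2+(1-\lambda/2-8\epsilon)v^2.$$
On the other hand,
$$th(z)\le\frac{\theta h^2\,(h^2+h(z)^2)}{2\sigma^2}=b^2+b\sqrt{\theta/2}\,\frac{h(z)^2}{\sigma}.$$
By the Cauchy–Schwarz inequality,
$$th(z)+\mu c(z)_+\le b^2+(1+2\epsilon)v\Psi(z).$$
The bracket in (3.3) is thus at least $-(1+2\epsilon)v[\Psi(z)-(1-\lambda/2-10\epsilon)v]$, and (iii) follows. $\square$

**Theorem 3.3** *Let $\beta_n\equiv\beta\in[0,1)$ and assume (1.3). Every normalized run of Algorithm 3.1 satisfies*
$$r(x_N)\le K\omega_N\qquad(N\ge1),$$
*where $K$ depends only on $\rho,\beta,\Lambda,L$ and $R$.*

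*Proof* By (3.5) we may assume $\sigma:=\sigma_N>0$. Let $n_0=\lceil N/2\rceil$. For later use, we first assume only the following on the range $n_0\le n\le N$: the $\sigma_n$ are nonincreasing, $\sigma_n\le\Lambda\sigma$, and $\lambda/2\le\lambda_n\le\lambda\le1$.

The functions
$$\Psi_n=\frac{\sigma_n}{\sigma}\Psi(\cdot\,;\sigma_n)=\frac1\sigma\Big(\sigma_n^2c_+^2+\frac\theta2h^4\Big)^{1/2}$$
are nonincreasing in $n$ and vanish exactly on $\Gamma$. Put $v_n=\Psi_n(x_n)$ and
$$\delta(s)=K_1\sqrt{s/(\kappa_1\sigma)},\qquad\varphi(s)=\big(1-\lambda/2-\delta(s)\big)s.$$
Choose $\kappa_2\le\kappa_1^2$, depending only on $\theta$ and $L$, so that $\delta(\kappa_2\sigma)\le1/4$. Let $0<u\le\kappa_2\sigma$. Then $\varphi(s)$ and $s-\varphi(s)$ are positive and increasing on $(0,u]$.

Condition (b) of Proposition 2.1 follows from Lemma 3.2(iii), because $\sigma_n\ge\sigma$. Condition (a) follows from Lemma 3.2(iii) when $u\le v_n\le u/\kappa_1$, and from Lemma 3.2(ii) when $v_n>u/\kappa_1$.

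By (3.5) and Lemma 3.2(i), some $n\in[n_0,N]$ satisfies $\min\{v_n,\sigma\}\le\bar u:=K_2R/\sqrt{\lambda N}$, where $K_2$ depends only on $\theta,L,\Lambda$. Suppose $\bar u\le u$. Then $u_0=\min v_n\le\bar u$. If $u_0=0$, the run has reached $\Gamma$ and $r(x_N)=0$. Otherwise Proposition 2.1 applies. Since $r$ is $L$-Lipschitz and $r\le K\sqrt{\sigma u}$ on $\{\Psi_N\le u\}$, we obtain
$$r(x_N)\le K\sqrt{\sigma u}+LR\exp\Big(-\int_{\bar u}^u\frac{1-\lambda/2-\frac32\delta(s)}{\lambda/2+\delta(s)}\,\frac{ds}s\Big),\qquad\bar u\le u\le\kappa_2\sigma.\tag{3.7}$$
Here $K$ does not depend on $\lambda$.

Now let $\lambda_n\equiv\lambda=1-\beta$, and put
$$p=\frac2\lambda-1=\frac{1+\beta}{1-\beta}.$$
The integrand in (3.7) is at least $(p-K\delta(s))/s$, and $\int_0^u\delta(s)\,ds/s\le1/2$. Hence
$$r(x_N)\le K\big[\sqrt{\sigma u}+(u\sqrt N)^{-p}\big].$$
By (3.5), this remains true for $0<u<\bar u$. Taking $u=\kappa_2\min\{\sigma,(\sigma N^p)^{-1/(2p+1)}\}$ gives the first two cases of (1.4). The third case is (3.5). $\square$

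The weights in [6] satisfy $\limsup\beta_n<1$. Dropping this restriction leads to an almost optimal method.

**Theorem 3.4** *Let*
$$\beta_n=1-\frac1{\log(n+2)},\qquad\sigma_n=\min\Big\{\frac12,\frac{\log^{7/2}(n+2)}{\sqrt n}\Big\}.$$
*Every normalized run of Algorithm 3.1 converges weakly to a point of $\Gamma$ and satisfies*
$$r(x_N)\le K\,\frac{\log^2(N+2)}{\sqrt N}\qquad(N\ge1),$$
*where $K$ depends only on $\rho,L$ and $R$.*

*Proof* For large $N$, (3.7) applies with $\Lambda=2$, $\lambda=\lambda_{n_0}$ and $u=3\bar u\asymp\sqrt{\log N/N}$. Then $\delta(u)=O(\log^{-3/2}N)=o(\lambda)$, so the integral is at least $1/\lambda\ge\log(N/2)$. Also $\sqrt{\sigma u}\asymp N^{-1/2}\log^2N$. Small $N$ are covered by (3.5).

Since $r$ is weakly lower semicontinuous, all weak cluster points of the run lie in $\Gamma$. Fejér monotonicity then gives weak convergence. $\square$

### 3.2 Lower bounds

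From now on $\lambda=1-\beta$ is constant. Let $\bar c,\bar q$ be convex 1-Lipschitz functions on a Hilbert space $X$, both nonpositive at $0$. A *reduced run* is a sequence
$$y_{n+1}=y_n-\lambda\mu_nc_n'-\lambda t_nq_n',\qquad c_n'\in\partial\bar c(y_n),\quad q_n'\in\partial\bar q(y_n).$$
Here $t_n$ is given by (3.1), with $h_n=\bar q(y_n)_+$ and a freely chosen $G_n\in[\|q'_n\|,1]$, and
$$\mu_n=\big(\bar c(y_n)-t_n\langle c_n',q_n'\rangle\big)_+.$$
We call $-\lambda\mu_nc'_n$ the *$c$-move* and $-\lambda t_nq'_n$ the *$q$-move*.

**Lemma 3.5** *For every reduced run there is a normalized run of Algorithm 3.1 with $\|A\|=1$, $0\in\Gamma$, $\|x_1\|=\|y_1\|$, $\|x_n\|\ge\|y_n\|$, and*
$$c(x_n)=\bar c(y_n),\qquad q(Ax_n)=\bar q(y_n).$$
*For a finite run in a finite-dimensional space, the problem is finite-dimensional and polyhedral.*

*Proof* Form $H_1$ by adjoining to $X$ orthonormal vectors $e_i,\tilde e_i$, one pair for each iterate. Put $H_2=H_1\times\mathbb R$ and $Ax=(x,0)$. Define
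$$c(x)=\sup_i\Big\{\bar c(y_i)+\langle c_i',x-y_i\rangle+\sqrt{1-\|c_i'\|^2}\,\langle e_i,x\rangle\Big\},$$
$$q(x,s)=\sup_i\Big\{\bar q(y_i)+\langle q_i',x-y_i\rangle+\sqrt{G_i^2-\|q_i'\|^2}\,\langle\tilde e_i,x\rangle+\sqrt{1-G_i^2}\,s\Big\}.$$
All these affine functions have unit gradients and are nonpositive at $0$.

Start at $x_1=y_1$. Suppose that $x_n-y_n$ is a combination of $e_i,\tilde e_i$, $i<n$, with nonpositive coefficients. By convexity, both suprema at the $n$th iterate are attained at $i=n$, with values $\bar c(y_n)$ and $\bar q(y_n)$. Choose the corresponding gradients. Then $\|g_n\|=G_n$ and $\langle\xi_n,g_n\rangle=\langle c_n',q_n'\rangle$, so (3.1) continues the induction. $\square$

The next lemma is the core of the lower bound. It converts the violation $u$ of Proposition 2.2 into a much larger one.

**Lemma 3.6** *There are constants $W>1$, $k_0\ge1$ and $\kappa>0$, depending only on $\theta$ and $\lambda$, with the following property. Let $m\ge k\ge k_0$, $u>0$ and $\sigma_->0$. In each case below there are functions $\bar c,\bar q$ on a finite-dimensional space, both negative at some common point, for which a reduced run from the point $y_1$ of Proposition 2.2 can proceed as follows.*

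*For $n\le m+1$, one has $\bar c(y_n)=a_n$ and $\bar q(y_n)<0$. At most $2k$ further steps follow, each taken from a point where $\bar c\ge u/2$. They end at a point where $\max\{\bar c,\bar q\}$ is at least*

(I) *$\kappa\min\{u\sqrt k,\sqrt{u\sigma_-}\}$, provided that $\sigma_n\ge\sigma_-$ in the further steps;*

(II) *$\kappa u\sqrt k$, provided that $\sigma_n\le u/W^4$ in the further steps.*

*The functions do not otherwise depend on $\{\sigma_n\}$. The conclusions persist if $t_n$ is replaced by $0$ in any steps with $\bar q(y_n)\le u/W^4$.*

*Proof* **Step 1: the common part.** Adjoin to $\mathbb R^{m+1}$ finitely many coordinates $s_1,s_2,\dots$, initially zero. Put
$$d=\frac{\lambda u\sqrt k}{16},\qquad F_0(y)=\langle\zeta,y\rangle-\frac{s_1}{4\sqrt k}.$$
The function $\bar c$ will be the maximum of $F_0$, the functions $\langle\bar\xi_i,\cdot\rangle$, and possibly some further functions. These further functions, and $\bar q$, will depend only on $s$ and be negative at $s=0$. The first $m$ steps can therefore follow Proposition 2.2. Part (iv) of that proposition gives a point where both $\bar c$ and $\bar q$ are negative.

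Consider at most $2k$ further steps, during which $|s_1|\le2d$ and each $q$-move has length at most $d$. We claim that the $\mathbb R^{m+1}$-component of $y_n$ is $y_{m+1}-T\zeta$, with $0\le T\le2\lambda u(n-m-1)$. If this holds at step $n$, then
$$(1-\lambda/4)u\le F_0(y_n)\le\tfrac{33}{32}u.$$
By Proposition 2.2(ii), no function $\langle\bar\xi_i,\cdot\rangle$ is maximal. When $F_0$ is used, $t_n|\langle c_n',q_n'\rangle|\le u/64$, so $u/2\le\mu_n\le2u$. The claim follows by induction.

*Phase $0$* begins at step $m+1$, uses $G_n=1$, and ends as soon as $s_1\ge d$. We shall arrange that in this phase $F_0$ is maximal and every $q$-move has length at most $d/k$. Each $c$-move then increases $s_1$ by an amount in $[2d/k,8d/k]$. So the phase ends within $k$ steps, with $d\le s_1\le d+9d/k$.

**Step 2: case (I).** Add no further functions to $\bar c$, and put
$$\bar q=Y(s_1/d-1/2),\qquad Y=\kappa'\min\{d,\sqrt{u\sigma_-}\}.$$
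In phase $0$, a $q$-move has length at most $\theta Y^4/(\sigma_-^2d)\le\theta\kappa'^4u^2/d$. This is at most $d/k$ for a small constant $\kappa'\le1$. At the end of the phase $\bar q\ge Y/2$, which proves (I).

**Step 3: the functions for case (II).** Put $\nu_j=\nu_1/j^2$, where $\nu_1\le\lambda\theta/48$ is small. We choose $\nu_1$ first, then $W$, and then $k_0$. Set
$$\bar\sigma=u/W^4,\qquad W_i=W^{(5/4)^i},\qquad Y_{2i}=\bar\sigma W_i^4,\qquad Y_{2i+1}=\bar\sigma W_i^3.$$
Thus $Y_0=u$ and $Y_{2i+2}=\bar\sigma W_i^5$. For large $k_0$ we have $d>\bar\sigma W^6$. Let $I\ge1$ be the first index with $\bar\sigma W_I^6\ge d$, and put $J=2I+1$. Then
$$d>\bar\sigma W_i^6\ \ (i<I),\qquad d>\bar\sigma W_i^{24/5}\ \ (i\le I),\qquad\bar\sigma\le Y_J^2/d.\tag{3.8}$$
Define
$$F_j=Y_j\,\Phi_{\nu_j}\Big(\frac{s_j}d-\nu_j,\ \frac{s_{j+1}}d\Big)\qquad(1\le j<J),$$
$$F_J=Y_J\Big(\frac{s_J-s_{J+1}}d-\nu_J\Big),\qquad F_{J+1}=s_{J+1}-\nu_{J+1}d.$$
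Include the $F_j$ with even $j$ in the maximum defining $\bar c$. Let $\bar q$ be the maximum of those with odd $j$.

For $j\le J$, the function $F_j$ is $(2Y_j/d)$-Lipschitz. Along the run it is at most $8Y_j$ as long as all coordinates of $s$ lie in $[-2d,2d]$. By (3.8), $\bar c$ and $\bar q$ are 1-Lipschitz when $W$ is large.

In phase $0$ we have $t_n\le\theta h_n$, so a $q$-move has length at most $16\theta Y_1^2/d$. For large $W$ this is at most $\nu_2d/(2k)$. Hence $|s_2|\le\nu_2d/2$, and $F_2,F_3,\dots$ remain negative, as Step 1 requires.

**Step 4: phases $1,\dots,J-1$.** In phase $j$, write
$$v=(s_j/d-\nu_j,\ s_{j+1}/d)=|v|\,\mathbf e(\alpha).$$
The phase ends as soon as $\alpha\ge\pi/2$. We show by induction over the steps that, throughout phase $j$,
$$\tfrac12\le|v|\le\tfrac32,\quad\alpha\ge-2\nu_j,\quad\|s\|_\infty\le2d,\quad|s_{j+2}|\le\tfrac12\nu_{j+2}d,\quad s_{j+3}=s_{j+4}=\dots=0.\tag{3.9}$$

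For $j\in\{2i,2i+1\}$, let $U\lesssim V$ mean $U\le\exp(K(i+1)^2)V$, with $K$ independent of $i,W,m,k,u$. Let $\approx$ mean that this holds in both directions. For fixed $K$ and $a>0$,
$$\sum_{i\ge0}\exp(K(i+1)^2)\,W_i^{-a}\to0\qquad(W\to\infty).$$
So one sufficiently large $W$ serves for all the comparisons below.

Assume (3.9). The functions with index at least $j+2$ are negative and cause no move. By Proposition 2.3, $F_j\approx Y_j$. For $j\ge2$ we have $Y_{j-2}/Y_j\le W_i^{-3/5}$. Hence $F_j$ is the largest function of its parity.

We use the subgradient of $F_j$ given by Proposition 2.3 and call the resulting move the *main move*. It changes $v$ by
$$\ell\,\big(\mathbf e'(\alpha_+)-\nu_j\mathbf e(\alpha_+)\big)$$
for some $\ell>0$. The other move of the same step is the *side move*.

Suppose $j=2i$, and take $G_n=1$. Then $t_n\le\theta h_n\lesssim Y_{j+1}=Y_j/W_i$, so $\mu_n\approx Y_j$. By (3.8),
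$$\ell\approx\bar\sigma^2W_i^8/d^2\le W_i^{-8/5}.$$
The side move has length $\lesssim Y_{j+1}^2/d\approx W_i^{-2}\ell d$.

Suppose $j=2i+1$, so that $i<I$, and take $G_n=W_i^{-5/2}$. This is allowed because $\|q_n'\|\le2W_i^{-3}$. We have $h_nG_n\approx\bar\sigma W_i^{1/2}$, so $h_nG_n\ge\bar\sigma\ge\sigma_n$. Hence $t_n\approx\bar\sigma W_i^8$, and
$$\ell\approx\bar\sigma^2W_i^{11}/d^2\le W_i^{-1}.$$
In particular, the $q$-move has length at most $d$, which gives $\mu_n\lesssim Y_{j+1}$. The side move has length $\lesssim Y_{j+1}^2/d\approx W_i^{-1}\ell d$.

In both cases, for large $W$, we have $\ell\le\nu_j$, and the side move has length at most $\nu_{j+2}\ell d/8$. The whole step therefore changes $v$ by $\ell(\mathbf e'(\alpha)+O(\nu_j))$. Here and below the $O$-constants are absolute. For small $\nu_1$, the angle increases by an amount in $[\ell/2,3\ell]$, while $|v|$ changes by $O(\nu_j\ell)$.

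Consequently the numbers $\ell$ sum to at most $4$ over the phase, and the side moves have total length at most $\nu_{j+2}d/2$. At the end of the phase, $\alpha=\pi/2+O(\nu_j)$. The initial values of $|v|$ in phases $j$ and $j+1$ thus differ by $O(\nu_j)$, and phase $j+1$ starts with $|\alpha|\le2\nu_{j+1}$.

Phase $1$ starts with $|\alpha|\le2\nu_1$ and $|v|=1+O(\nu_1)$, provided $k_0\ge9/\nu_1$. Since $\sum_j\nu_j\le2\nu_1$, we have $|v|=1+O(\nu_1)$ in every phase. After phase $j$, the coordinate $s_j$ is changed only by side moves. This closes the induction for (3.9).

Phase $j$ has at most $4/\min\ell$ steps. We have $d^2\le k\bar\sigma^2W^8$, and $W\le W_i^{4/5}$ for $i\ge1$. So this number is $\lesssim k/W_i$. For large $W$, phases $1,\dots,J-1$ together take at most $k/2$ steps.

**Step 5: the last step.** Now $h_n=F_J\ge Y_J/2$. Also $s_{J+1}\ge0$, since only $F_J$ has moved this coordinate. Take $G_n=\|q_n'\|=\sqrt2\,Y_J/d$. By (3.8),
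$$t_n=\frac{\theta h_n}{(G_n+\sigma_n/h_n)^2}\ge\frac{\theta d^2}{24Y_J}.$$
The $q$-move increases $s_{J+1}$ by at least $\lambda\theta d/24$, and the $c$-move does not change it. At the new point, $\bar c\ge F_{J+1}\ge\lambda\theta d/48$. This proves (II).

Lower bounds on $t_n$ were used only in the odd phases and in the last step, where $h_n>\bar\sigma$. This proves the final assertion. $\square$

**Theorem 3.7** *Let $\rho\in(0,4)$ and $\beta_n\equiv\beta\in[0,1)$, and assume (1.3). There are normalized runs of Algorithm 3.1 with $\|A\|=1$ and $\operatorname{dist}(x_1,\Gamma)\le1$ that have the following properties.*

(a) *For every $m\ge1$, a run on a finite-dimensional polyhedral problem satisfies $r(x_n)\ge\kappa\omega_n$ for some $n\in(m,3m+1]$. Here $\kappa>0$ depends only on $\rho,\beta,\Lambda$.*

(b) *For every positive sequence $\varepsilon_n\to0$, a run on a single problem in separable Hilbert spaces satisfies $r(x_n)\ge\varepsilon_n\omega_n$ for infinitely many $n$.*

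(c) *For every positive sequence $\varepsilon_n\to0$, a run with $Q=H_2$ satisfies $r(x_n)\ge\varepsilon_nn^{-(1+\beta)/4}$ for infinitely many $n$. This run does not depend on $\rho$ or $\{\sigma_n\}$.*

*Proof* We first build a *block* from an integer $m$ and numbers $R\in(0,1]$, $B\ge W^4$. The constants in this construction may depend on $R$ and $B$, but not on $m$. Put
$$u=\begin{cases}B(\sigma_mm^p)^{-1/(2p+1)},&\sigma_m\ge m^{-(1+\beta)/4}\quad\text{(type I)},\\ B\max\{\sigma_m,m^{-1/2}\},&\text{otherwise}\quad\text{(type II)}.\end{cases}$$
Then $u\ge B/\sqrt m$ and $(u\sqrt m)^{-p}=B^{-p}\omega_m$. Let
$$k=\Big\lfloor\kappa_0\,m\big(R/(u\sqrt m)\big)^{4/\lambda}\Big\rfloor\le m,$$
where $\kappa_0\le1$ is small and depends only on $\lambda$.

Suppose $k\ge k_0$. By Proposition 2.2(iii),
$$\|y_1\|\le R,\qquad a_1\asymp m^{-1/2},\qquad u\sqrt k\asymp\omega_m.$$
Use the corresponding case of Lemma 3.6. If its further steps take place at times in $[m,Dm]$ for a fixed integer $D$, take $\sigma_-=\sigma_{Dm}\asymp\sigma_m$ for type I. Then $\sqrt{u\sigma_-}\asymp\omega_m$. For either type, the block ends with residual at least $\kappa\omega_m$.

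Suppose $k<k_0$. Then $u\sqrt m\ge\kappa m^{\lambda/4}$, so $\omega_m\le Km^{-(1+\beta)/4}$. In this case we use a block of *type 0*. Apply Proposition 2.2 with $k=1$, redefining $u$ so that $\|y_1\|=R$. Let $\bar c$ be the maximum of $\langle\zeta,\cdot\rangle$ and the $\langle\bar\xi_i,\cdot\rangle$, and let $\bar q\equiv-1$. Again $a_1\asymp m^{-1/2}$, and the block ends after $m$ steps with residual $u\asymp m^{-(1+\beta)/4}$.

By (1.3) and (1.4), $\omega_n\asymp\omega_m$ for $m\le n\le Dm$. Taking $R=1$, $B=W^4$, $D=4$ and applying Lemma 3.5 proves (a).

For (b), take the orthogonal sum of blocks $j=1,2,\dots$, with $R_j=2^{-j}$ and with $B_j,m_j$ chosen successively. Put
$$\bar c=\sup_j\bar c^{(j)},\qquad\bar q=\max\{0,\ \sup_j\bar q^{(j)}\}.$$
Each move is made in a block that attains the relevant supremum. A block that has not ended follows the choices prescribed above. A block that has ended uses any subgradients and $G_n=1$.

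Take $m_j$ so large that $a_1^{(j)}<a_1^{(j-1)}/2$. At any time only finitely many blocks have moved, so the maxima are attained. No later block moves while block $j$ is following its prescribed course, since $\bar c^{(j)}\ge a_1^{(j)}/2$ during that time. By Lemma 3.5, (3.4) and (3.5),
$$\|y_n\|\le1,\qquad\sum_n\bar c(y_n)_+^2\le K.\tag{3.10}$$

Fix $j$ and write $m=m_j$. We show that the earlier blocks do not disturb block $j$. Let $r_n'$ be their joint residual, and let $\Delta_n$ be the distance of their joint component from their solution set. Their constraint functions are all negative at a common point. Moving along the segment towards that point gives
$$r_n'\le\Delta_n\le K_jr_n'.$$
Here and in the next paragraph, $K_j$ and $\kappa_j$ depend only on $\theta$, $\lambda$ and the earlier blocks.

Moves in different blocks are orthogonal. The computation (3.2)–(3.4), with $\le$ in (3.2), therefore applies to those moves that the earlier blocks receive. So $\Delta_n$ is nonincreasing. During the first $m/2$ steps, all other blocks have negative $\bar q$-values, and their $\bar c$-values are at most $K/\sqrt m$ by Proposition 2.2(iii). If $r_n'>K/\sqrt m$ at such a step, the earlier blocks receive the move belonging to their larger violation. By (3.4) and $t_nh_n\ge\theta h_n^4/4$, we then have
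$$\Delta_{n+1}^2\le\Delta_n^2-\kappa\,(r_n')^4\le\Delta_n^2-\kappa_j\Delta_n^4.$$
It follows that $r_n'\le\Delta_n\le K_j/\sqrt m$ for all $n>m$. We may assume $K_j\ge1$, and we choose $B_j=4W^4K_j$.

During its first $m$ moves, block $j$ receives no $q$-move, so it follows Proposition 2.2, possibly with pauses. Until these moves are complete, $\bar c(y_n)\ge a_1^{(j)}\asymp m^{-1/2}$. By (3.10), they are complete by time $(D_j-2)m$, for an integer $D_j$ independent of $m$. We use this $D_j$ in the definition of the block.

For types I and II, in the further steps, block $j$ has $\bar c^{(j)}\ge u/2>r_n'$. So it receives every $c$-move. It also receives the $q$-move whenever $\bar q^{(j)}>u/W^4$. Thus Lemma 3.6 applies.

For every type, block $j$ therefore ends at a time $n\in(m,D_jm]$ with residual at least $\kappa_j'\omega_n$, where $\kappa_j'>0$ is independent of $m$. Take $m_j\ge j$ so large that $\varepsilon_n\le\kappa_j'$ for all $n\ge m_j$. Lemma 3.5 now gives (b).

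For (c), use only blocks of type 0. Then $t_n=0$ for all $n$, and $q$ can be replaced by the zero function. $\square$

## 4 Examples

### 4.1 The parameters of Zhou and Wang

The compressed sensing model in [6] has $C=\{x\in\mathbb R^M:\|x\|_1\le t\}$ and $Q=\{y\}$. It satisfies (N) with $c(x)=(\|x\|_1-t)/\sqrt M$, subgradients in $\{\pm1\}^M/\sqrt M$, and $q=\|\cdot-y\|$.

For $\sigma_n=(n+1)^{-l}$, Theorems 3.3 and 3.7 give the following exact worst-case orders over all normalized runs, for every $\rho\in(0,4)$.

| $\sigma_n$ | $\beta=0$ | $\beta=1/2$ |
|---|---|---|
| positive constant | $n^{-1/6}$ | $n^{-3/14}$ |
| $l=1/4$ | $n^{-1/4}$ | $n^{-9/28}$ |
| $l=3/8$ | $n^{-1/8}$ | $n^{-3/8}$ |
| $l\ge1/2$, or $\sigma_n\equiv0$ | arbitrarily slow | arbitrarily slow |

By Theorem 3.7(c), no rule for $\sigma_n$, even an adaptive one, improves on $n^{-(1+\beta)/4}$.

The best iterate behaves differently. For constant $\beta$ and under (1.3), estimates (3.4) and (3.5) give
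$$\min_{n\le N}r(x_n)\le K\big(N^{-1/2}+\sigma_N^{1/2}N^{-1/4}\big).$$
This bound improves as $\sigma_n$ decreases, in line with the recommendation in [6]. For the sequence itself, the values $l\ge1$ tested there lose every worst-case rate.

### 4.2 Some normalization is necessary

On $\mathbb R^2$ let $c(s,t)=\max\{s^2,\epsilon(s+t+1)\}$, $Q=H_2$ and $x_1=(1,0)$. Then $\operatorname{dist}(x_1,\Gamma)=\sqrt2$, and $\partial c$ is bounded on bounded sets, uniformly in $\epsilon\in(0,1/2)$.

The iteration multiplies $s$ by $1-\lambda/2$ until $s^2\le\epsilon(s+1)$. The next step, taken with the affine piece, gives $s=-\lambda/2+O(\sqrt\epsilon)$. The residual is then close to $\lambda^2/4$, at an index that tends to infinity as $\epsilon\to0$. So bounded subdifferentials alone give no uniform rate, for any constant $\beta$ and any $\{\sigma_n\}$.

### 4.3 The barrier $n^{-1/2}$

We recall the classical example [15]. On $\mathbb R^N$ take $c(x)=\max_i(N^{-1/2}-x^{(i)})$, $Q=H_2$ and $x_1=0$, and use negative coordinate vectors as subgradients. Then $\operatorname{dist}(x_1,\Gamma)=1$. Each step changes at most one coordinate, so $r(x_N)\ge N^{-1/2}$ for all choices of parameters. Theorem 3.4 is therefore optimal up to its logarithmic factor.

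## 5 Concluding remarks

For normalized constraints, constant $\rho$ and $\beta$, and sequences $\sigma_n$ satisfying (1.3), formula (1.4) gives the exact worst-case order of the residual of algorithm (1.2). The averaged algorithm has a strictly larger exponent than the plain one for every $\sigma_n=(n+1)^{-l}$ with $0\le l<1/2$. For $l\ge1/2$, neither has a rate.

These are dimension-free statements, and the lower bounds use specially constructed problems and choices of subgradients. We have not determined the orders in a fixed dimension or with exact projections onto $C$. We also do not know whether the logarithmic factor in Theorem 3.4 can be removed by another fixed choice of $\beta_n$ and $\sigma_n$.
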